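# Arc-search without a centrality test: the critical angle and a self-centering ellipse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang's arc-search algorithms for linear programming move along an ellipse built from two derivatives of a weighted path. The simplified one never checks whether its iterates are centered. We ask how long the steps can be if the iterates are to remain centered on their own. For the original ellipse, a constant angle and a fixed accuracy, the answer is $\Theta(n^{-2/3})$. This improves the step $n^{-3/4}$ known for second-order power series methods and rules out $n^{-1/2}$. We then shrink the ellipse instead of the angle, which turns the second derivative into a centering force. With a constant size, steps of order $n^{-3/5}$ are safe. If the size is occasionally redrawn at random, $O(\sqrt nL\log^{10}(nL))$ iterations suffice with high probability, from a feasible or a standard infeasible starting point. No corrector step, line search or neighborhood test is used. For $L\le\sqrt n$ the bound holds even when the centering parameter is zero.

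**Keywords:** arc-search, affine scaling, infeasible interior-point method, polynomial algorithm, linear programming.

**AMS subject classifications:** 90C05, 90C51.

## 1 Introduction

Polynomial primal-dual methods keep each product $x_is_i$ above a fraction $\theta$ of the duality measure $\mu$, usually by corrector steps or a neighborhood test. Yang [13] proposed two algorithms that search along the ellipse
$$z-\dot z\sin\alpha+\ddot z(1-\cos\alpha).$$
The centering term appears only in $\ddot z$, so it has weight about $\alpha^2/2$. The first algorithm tests $x_is_i\ge\theta\mu$, and its stated bound is $O(n^{3/2}L)$, where $L$ is the logarithm of the required reduction. The second drops the test, and its stated bound is $O(\sqrt nL)$; see also [14].

The latter bound uses angles of order $n^{-1/2}$ and needs $x_is_i\ge\theta\mu$ to hold unenforced, with $\theta$ independent of $n$. However, the $\theta$ of [13, Corollary 5.1] is a minimum over the iterates of a particular run. This raises a question: *how fast can one move along such ellipses and remain centered without checking?*

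The closest earlier work is by Monteiro, Adler and Resende [10]. They follow the Taylor polynomial of order $r$ of the same path, from a feasible point and without centering, in $O(n^{(1+1/r)/2}L^{1+1/r})$ iterations. For two derivatives this is $O(n^{3/4}L^{3/2})$. We know of no better exponent of $n$ for a second-order method whose centering is absent or of second order in the step.

The exponent $1/2$ is reached with an unbounded number of derivatives [5, 10, 11], or with directions that explicitly repair small products [1, 7]. Second-order methods of Mehrotra's type [8] have been analyzed with neighborhood tests or safeguards [12, 17], and some versions can fail [2]. For infeasible starts, methods with corrector steps achieve $O(nL)$ [9, 15], or $O(\sqrt nL)$ after a self-dual embedding [16].

We obtain the following bounds, where $\sigma$ is the centering parameter.

| Step | Start | Iterations |
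|---|---|---|
| Original ellipse, constant angle | feasible | $O(n^{2/3}L\min\{L,n\}^{1/3})$ |
| Small ellipse, constant size | feasible | $O(n^{3/5}L\min\{L,n^{3/4}\}^{1/5})$ |
| Small ellipse, random size, $\sigma\ge0.3$ | feasible or infeasible | $O(\sqrt nL\log^{10}(nL))$ |
| Small ellipse, random size, $0\le\sigma<0.3$ | feasible or infeasible | $O((\sqrt nL+L^2)\log^{10}(nL))$ |

We also show that the exponent $2/3$ is sharp for keeping the iterates centered. Thus no dimension-free $\theta$ exists for constant angles of order $n^{-1/2}$, and the small ellipse is provably better than the original one at constant step size.

Several ideas come from elsewhere. Correcting a conserved quantity by a small term is the method of modified invariants in geometric integration [4]. Shrinking the ellipse doubles the second-order Taylor term, as the extragradient method does [6]. Our lower bound steers the path with repeated redundant constraints, as in [3]. The orthogonality relation used for infeasible starts is standard [9].

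Section 2 fixes the notation and Section 3 analyzes one step. Section 4 treats the original ellipse and Section 5 the small one. Sections 6 and 7 contain remarks on implementation and the conclusions.

## 2 Problem Descriptions

We consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda: A^T\lambda+s=c,\ s\ge0\},$$
with $A\in\mathbf R^{m\times n}$ and $n\ge2$. Products, quotients and functions of vectors are taken componentwise, as is the addition of a scalar. The norm $\|\cdot\|$ is Euclidean. For $z=(x,\lambda,s)$ put
$$w=xs,\qquad \mu=x^Ts/n,\qquad r_b=Ax-b,\qquad r_c=A^T\lambda+s-c,$$
$$\mathcal F_1(\theta)=\{z:\ x>0,\ s>0,\ w\ge\theta\mu\}.$$
For $\sigma\in[0,1]$, the derivatives $\dot z$ and $\ddot z$ of [13] solve
$$A\dot x=r_b,\qquad A^T\dot\lambda+\dot s=r_c,\qquad s\dot x+x\dot s=w,\tag{1}$$
$$A\ddot x=0,\qquad A^T\ddot\lambda+\ddot s=0,\qquad s\ddot x+x\ddot s=-2\dot x\dot s+\sigma\mu.\tag{2}$$
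All our steps have the form
$$z^+=z-h\dot z+\kappa\ddot z,\qquad 0\le\kappa\le h^2.\tag{3}$$
The original ellipse has $h=\sin\alpha$ and $\kappa=1-\cos\alpha$. After $k$ steps the residuals equal $\nu_k(r_b^0,r_c^0)$, where $\nu_k=\prod_{j<k}(1-h_j)$. We call $z^k$ an *$\epsilon$-solution* if $\nu_k\le\epsilon$ and $\mu_k\le\epsilon\mu_0$, and we set $L=\ln(1/\epsilon)\ge1$.

**Assumption 1.** *$A$ has full row rank, and $z^0\in\mathcal F_1(\theta_0)$ for a constant $\theta_0\in(0,1]$.*

**Assumption 2.** *Either $z^0$ is feasible, or some optimal solution $z^*$ satisfies $x^*\le x^0$ and $s^*\le s^0$.*

Unless stated otherwise, constants in $O(\cdot)$ depend only on the $\theta$ in use, and "small" means below a threshold depending only on $\theta$.

## 3 Arc-Search without a Centrality Test

By (1) and (2) we can write
$$\frac{\dot x}{x}=\frac12+u,\quad \frac{\dot s}{s}=\frac12-u,\quad \frac{\ddot x}{x}=g+\tilde v,\quad \frac{\ddot s}{s}=g-\tilde v,\qquad g=u^2-\frac14+\frac{\sigma\mu}{2w}.$$
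Let $v$ be the value of $\tilde v$ for $\sigma=0$. Multiplying $x^+/x$ by $s^+/s$ gives
$$\frac{w^+}{w}=\Big(1-\frac h2+\kappa g\Big)^2-(hu-\kappa\tilde v)^2.\tag{4}$$
Define the *speed* $\omega$ by
$$\omega^2=\frac1\mu\sum_iw_i\Big[\Big(\frac{\dot x_i}{x_i}\Big)^2+\Big(\frac{\dot s_i}{s_i}\Big)^2\Big]=n-\frac{2\dot x^T\dot s}{\mu}\ \ge\ \frac n2.\tag{5}$$
At a feasible point $\omega=\sqrt n$. The *length* of the step (3) is $t=h\omega\ge h$.

We regard these quantities as functions of the independent variables $(x,s,\nu)$, using $\nu(r_b^0,r_c^0)$ as the residuals in (1). Primes denote values at a second, possibly complex, point.

**Lemma 3.1.** *There is an absolute constant $\eta>0$ such that, for $z\in\mathcal F_1(\theta)$, the functions $u,g,v,\tilde v,\omega$ extend holomorphically to the polydisc*
$$\mathcal P(z)=\{(x',s',\nu'):\ |x_i'/x_i-1|,\ |s_i'/s_i-1|,\ |\nu'/\nu-1|<\eta\ \text{ for all } i\}.$$
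*On this polydisc,*
$$|\omega'-\omega|\le\omega/2,\quad \|u'\|=O(\omega),\quad \|g'\|+\|v'\|+\|\tilde v'\|=O(\omega^2),\quad \|\tilde v'-v'\|=O(\sqrt n).$$
*Moreover, $\dot x^T\ddot s+\dot s^T\ddot x=O(\mu\omega^3)$ at $z$.*

**Proof:** Put $[f]^2=\sum_i(w_i/\mu)|f_i|^2$ and $\|\delta z\|_z^2=[\delta x/x]^2+[\delta s/s]^2$. Then $\|f\|\le[f]/\sqrt\theta$ and $\|\dot z\|_z=\omega$. The vector $e$ of ones has $[e]=\sqrt n\le\sqrt2\,\omega$.

Let $\delta x\in\ker A$ and $\delta s\in\operatorname{range}A^T$ be complex, and let $q=s'\delta x+x'\delta s$. Orthogonality gives $\|\delta z\|_z=[\delta x/x+\delta s/s]$. Hence, for $\eta\le1/4$,
$$[q/w]\ge(1-\sqrt2\eta)\|\delta z\|_z\ge\tfrac12\|\delta z\|_z.\tag{6}$$
So (1) and (2) are nonsingular on $\mathcal P(z)$, and their solutions are holomorphic.

Apply (6) to $\dot z'-(\nu'/\nu)\dot z$, for which $q=x's'-(\nu'/\nu)(s'\dot x+x'\dot s)$. Since $q$ vanishes at the center, we get $\|\dot z'-\dot z\|_z\le C\eta\omega$. The first expression in (5) then gives $|\omega'^2-\omega^2|\le C'\eta\omega^2$. Both constants are absolute, so a suitable $\eta$ yields the claims on $\omega'$ and $u'$.

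Next, $[\dot x'\dot s'/w]\le\|\dot x'/x\|\,[\dot s'/s]=O(\omega^2)$ and $[\mu'/w]=O(\sqrt n)$. Applying (6) to the two parts of the right side of (2) gives $\|\ddot z'\|_z=O(\omega^2)$ and the claims on $g',v',\tilde v'$. The last claim follows from the Cauchy–Schwarz inequality. ∎

In particular, a step from $z\in\mathcal F_1(\theta)$ with small $t$ satisfies
$$\|(x^+-x)/x\|+\|(s^+-s)/s\|=O(t).\tag{7}$$
It therefore preserves positivity and ends in $\mathcal P(z)$. Let $\mathcal D$ denote differentiation along the vector field $-(\dot x,\dot s,\nu)$.

**Lemma 3.2.** *We have $\mathcal Du=-v$. Let $z\in\mathcal F_1(\theta)$, let $t$ be small, and let $F$ be a holomorphic vector function with $\|F\|\le B$ on $\mathcal P(z)$. Then*
$$F(z^+)=F(z)+h\mathcal DF(z)+O(Bt^2).\tag{8}$$
*If in addition $z$ is feasible, $h=\sin\alpha\ge1/n$ and $\kappa=1-\cos\alpha$, then*
$$F(z^+)=F(z)+\tfrac h2\big(\mathcal DF(z)+\mathcal DF(z^+)\big)+O(Bt^3).\tag{9}$$

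**Proof:** Differentiating (1) gives $\mathcal D\dot z=-\dot z-\ddot z|_{\sigma=0}$. Therefore
$$\mathcal Du=\mathcal D(\dot x/x)=-(\tfrac12+u)-(u^2-\tfrac14+v)+(\tfrac12+u)^2=-v.$$
On any fixed fraction of $\mathcal P(z)$, Cauchy's estimates bound the first three derivatives of $F$ by $O(B)$, when increments are measured by their largest relative component. The step equals $-h(\dot x,\dot s,\nu)$ up to a relative error $O(t^2)$. This proves (8).

In the second case $\kappa=h^2/2+O(h^4)$ and $h\le t^2$. So the step equals $h\mathcal Dz+\frac12h^2\mathcal D^2z$ up to a relative error $O(h^2\sqrt n)=O(t^3)$. Hence
$$F(z^+)=F+h\mathcal DF+\tfrac12h^2\mathcal D^2F+O(Bt^3).$$
The function $\mathcal DF$ is $O(B\omega)$ on the polydisc of half the radius. Applying (8) to it eliminates $\mathcal D^2F$ and gives (9). ∎

We measure centrality by $\ell=\ln(w/\mu)$. All three upper bounds use the following observation.

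**Lemma 3.3.** *Let $\theta\le\theta_0/4$, let all step lengths be small, and let $z^{k_2}$ be the first iterate outside $\mathcal F_1(\theta)$. Then there are $i$ and $k_1<k_2$ such that*
$$w_i^k\le2\theta\mu_k\quad(k_1\le k<k_2),\qquad \ell_i^{k_2}-\ell_i^{k_1}\le-\tfrac12.$$

**Proof:** Choose $i$ with $w_i^{k_2}<\theta\mu_{k_2}$. Let $k_1-1$ be the last earlier index with $w_i>2\theta\mu$. By (7), $\ell_i^{k_1}\ge\ln(2\theta)-O(t)$. ∎

We call $[k_1,k_2)$ a *descent interval* for $i$.

## 4 Algorithm A

This algorithm uses the original ellipse with a constant angle.

**Algorithm A.**
Data: $A,b,c$ and a feasible $z^0$. Parameter: $h=\sin\alpha$.

**for** $k=0,\dots,K-1$, where $K=\lceil2L/h\rceil$:

- Step 1: Choose any $\sigma_k\in[0,1]$ and solve (1) and (2).
- Step 2: Set $z^{k+1}=z^k-\dot z\sin\alpha+\ddot z(1-\cos\alpha)$.

Here $t=h\sqrt n$. The primal and dual increments are orthogonal, so for $h\le1/2$,
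$$\mu^+=(1-h+\sigma\kappa)\mu\le(1-h/2)\mu.\tag{10}$$
Thus $z^K$ is an $\epsilon$-solution, provided the iterates stay positive. One step can change $\ell$ by an amount of order $t^3$. The next lemma shows that this leading error telescopes.

**Lemma 4.1.** *Let $z\in\mathcal F_1(\theta)$ be feasible and let $t$ be small. A step of Algorithm A satisfies*
$$\ell^+-\ell=\sigma\kappa\Big(\frac\mu w-1\Big)+h^3uv+\frac{h^4}4(u^4-v^2)+\zeta,\qquad\|\zeta\|_1=O(ht^2+t^5).\tag{11}$$
*The corrected quantity $Y=\ell+\frac12h^2u^2$ satisfies*
$$\big\|Y^+-Y-\sigma\kappa(\mu/w-1)\big\|_1=O(t^4+ht^2).\tag{12}$$

**Proof:** Put $\delta=w^+/w-\mu^+/\mu$. Since $2\kappa=h^2+\kappa^2$, equations (4) and (10) give
$$\delta=\sigma\kappa(\mu/w-1)+2h\kappa u\tilde v+\kappa^2(g^2-\tilde v^2)+\kappa^2(u^2-\tfrac14)-h\kappa g.$$
We have $\|u^2\|_1+\|g\|_1=O(n)$, so the last two terms have $1$-norm $O(ht^2)$. Also $\|g-u^2\|+\|\tilde v-v\|=O(\sqrt n)$. Hence replacing $\kappa,g,\tilde v$ by $h^2/2,u^2,v$ in the second and third terms costs $O(ht^2)$ in the $1$-norm. Finally, $\ell^+-\ell=\ln(1+\delta\mu/\mu^+)$, where $\|\delta\|_1=O(t^2)$ and $\|\delta\|_\infty=O(h^2+t^3)$. This proves (11).

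By (8), $hu^+=hu-h^2v+O(t^3)$ in the Euclidean norm. So $\frac12h^2((u^+)^2-u^2)=-h^3uv+O(t^4)$ in the $1$-norm. Adding this to (11) proves (12). ∎

**Theorem 4.1.** *Let $\sigma_k\ge\sigma_{\min}>0$. There is $\gamma=\gamma(\theta_0,\sigma_{\min})>0$ such that all iterates of Algorithm A lie in $\mathcal F_1(\theta_0/4)$ whenever*
$$h\le\gamma\,n^{-2/3}\min\{L,n\}^{-1/3}.$$
*The largest such $h$ gives an $\epsilon$-solution in $O(n^{2/3}L\min\{L,n\}^{1/3})$ iterations. If $L\le n$, no lower bound on $\sigma_k$ is needed.*

**Proof:** Otherwise, take a descent interval for $\theta=\theta_0/4$. On it $\mu/w_i\ge2$, so (12) gives
$$Y_i^+-Y_i\ge\sigma_kh^2/2-O(h^4n^2+h^3n).$$
If $L\le n$, the error terms sum over all $K$ steps to $O(Lh^3n^2+Lh^2n)=O(\gamma^2)$. If $L>n$, then $h\le\gamma/n$, and the right side is nonnegative for sufficiently small $\gamma$. Since $Y_i-\ell_i=O(t^2)$ at both ends, $\ell_i$ falls by at most $O(\gamma^2)$ in either case. This contradicts Lemma 3.3. ∎

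The term $u^4-v^2$ in (11) does not telescope. It is negative on average for a variable that oscillates quickly with small amplitude, and this gives a matching lower bound.

**Theorem 4.2.** *For each $\theta\in(0,1)$ there are $C,h_0>0$ with the following property. If $Cn^{-2/3}\le h\le h_0$, there are a linear program with $n$ variables and a point $z^0$ on its central path from which Algorithm A, with $L=1$, leaves $\mathcal F_1(\theta)$ for every choice of the $\sigma_k$.*

**Proof:** It suffices to use $O(h^{-3/2})$ variables. Indeed, an added zero column with cost $1$ has $w_i=\mu$ throughout and does not affect the other variables.

Fix a constant $\Lambda$, to be chosen in terms of $\theta$. Let
$$N=\lceil(\Lambda/h^3)^{1/4}\rceil,\qquad \mathcal J=\{N+1,\dots,2N\},\qquad n_y=1600N^2.$$
In the nonnegative variables $x_0$, $(x_j)_{j\in\mathcal J}$ and $y_1,\dots,y_{n_y}$, consider
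$$\min\ 200\sum_{j\in\mathcal J}j^2x_j\quad\text{s.t.}\quad\sum_{j\in\mathcal J}x_j=1,\quad y_l=\sum_{j\in\mathcal J}jx_j\ \ (1\le l\le n_y),\quad x_0=\sum_{j\in\mathcal J}\Big(1+\frac{(-1)^j}{20}\Big)x_j.$$
This program has $n\le2000N^2$ variables. Its feasible set is bounded and contains a positive point. Let $z^0$ be its central point with $\mu_0=1$.

Suppose that $z^0,\dots,z^K\in\mathcal F_1(\theta)$. We let $h\to0$ and allow constants to depend on $\theta$ and $\Lambda$. All estimates are uniform in the $\sigma_k$. We have
$$t\asymp hN\to0,\qquad hn\to\infty,\qquad Kt^4=O(1).$$

*The product $w_0$ decreases.* The function $f=\ln x_0$ satisfies $|f|\le1/12$ on the feasible set, and $\mathcal Df=-u_0-\frac12$. Thus
$$\mathcal D(fu_0^3)=-u_0^4-\tfrac12u_0^3-3fu_0^2v_0,\qquad \mathcal D(u_0^2/2)=-u_0v_0.$$
Apply (8) to the first function and (9) to the second, and sum over $k<k'$, for any $k'\le K$. This gives
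$$h^4\sum(u_0^4+3fu_0^2v_0)=O(t^3+Kt^5)=o(1),\qquad h^3\sum u_0v_0=O(t^2+Kt^5)=o(1).$$
Since $|3fu_0^2v_0|\le u_0^4/2+v_0^2/32$, the first relation yields $h^4\sum v_0^2\ge16h^4\sum u_0^4-o(1)$. The centering terms in (11) sum to $O(h)$. Therefore
$$\ell_0^{k'}\le-3\sum_{k<k'}(hu_0^k)^4+o(1).\tag{13}$$
In particular, $w_0\le2$ and $s_0\le3$ throughout.

*Few other products become large.* For $j\in\mathcal J$ let $V_j=\sum_k|Y_j^{k+1}-Y_j^k|$. By (12),
$$\sum_{j\in\mathcal J}V_j=O\big(K(t^4+ht^2+Nh^2)\big)=O(1).$$
Also $\ell_j^k\le V_j+O(t^2)$. So $w_j^k=O(1)$ for all $j\in\mathcal J$ and all $k$. Outside a set $\mathcal J_0$ of $O(1)$ indices, $w_j^k\le2$ for all $k$.

*The variable $x_0$ oscillates.* Let $400p$ be the sum of the dual slacks of the $y_l$. Dual feasibility gives
$$s_j=200(j-p)^2-(-1)^js_0/20+\beta\qquad(j\in\mathcal J),$$
with $\beta$ independent of $j$. Since $N<y_l<2N$, we have $p^0>2N$ and $p^k\le n\mu_k/(400N)\le5N\mu_k$. By the equality in (10), $\mu_K\to\exp(-2)<1/5$, so $p^K<N$.

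By symmetry, the dual slacks of the $y_l$ are all equal. By (7), each changes by a relative amount $O(t/\sqrt{n_y})=O(h)$ in one step. Thus $|p^{k+1}-p^k|=O(hN)=o(1)$.

For $i\in\mathcal J$, consider the first iteration with $p\le i$. These iterations occur in decreasing order of $i$, and each has $|p-i|\le1/4$. At such an iteration,
$$s_j>s_j-s_i\ge100(j-i)^2-0.3\ge99(j-i)^2\qquad(j\in\mathcal J,\ j\ne i).$$
Hence
$$\sum_{j\in\mathcal J\setminus\{i\}}x_j\le\frac2{99}\cdot\frac{\pi^2}3+\sum_{j\in\mathcal J_0\setminus\{i\}}\frac{O(1)}{(j-i)^2}.$$
This is at most $1/4$ for all but $O(1)$ values of $i$, and then $(-1)^i(x_0-1)\ge1/40$. So the total variation of $f$ along the run is at least $(N-O(1))/20$.

Now $f^+-f=-hu_0+O(t^2)$ and $Kt^2=o(N)$. Therefore $\sum_k|hu_0^k|\ge N/25$. Hölder's inequality and $K\le3/h$ give
$$\sum_k(hu_0^k)^4\ge\frac{(N/25)^4}{K^3}\ge\frac{\Lambda}{27\cdot25^4}.$$
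For $\Lambda=9\cdot25^4\ln(2/\theta)$, inequality (13) gives $\ell_0^K<\ln\theta$ once $h$ is sufficiently small. This is a contradiction. ∎

## 5 Algorithm B

Rescaling the path parameter by $h$ replaces the two derivatives by $h\dot z$ and $h^2\ddot z$. The construction of [13] then gives the small ellipse
$$z-h\dot z\sin\alpha+h^2\ddot z(1-\cos\alpha).$$
We traverse a full quarter of it, which is step (3) with $\kappa=h^2$. We call this a *quarter step*, and we write $a=hu$ and $d=h^2v$.

**Lemma 5.1.** *A quarter step of small length from $z\in\mathcal F_1(\theta)$ satisfies*
$$\ln\frac{w^+}{(1-h)w}\ \ge\ \frac{15}8a^2-\frac54(a-d)^2+h^2\Big(\frac{0.9\,\sigma\mu}{w}-\frac13\Big).\tag{14}$$
*The first two terms on the right sum to at least $\frac12a^2-14d^2$.*

**Proof:** Expanding (4) and dropping nonnegative terms gives
$$\frac{w^+}{w}\ge1-h+(2-h)a^2+\Big(1-\frac h2\Big)\frac{\sigma h^2\mu}{w}-\frac{h^2}4-(a-h^2\tilde v)^2.$$
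Each of the four terms after $1-h$ is $O(t^2)$. Dividing by $1-h$ and taking logarithms therefore costs at most $O(t)$ times the sum of their absolute values. Moreover,
$$(a-h^2\tilde v)^2\le\tfrac98(a-d)^2+9h^4(\tilde v-v)^2=\tfrac98(a-d)^2+O(t^2h^2).$$
This proves (14). The last claim follows from $(a-d)^2\le1.1a^2+11d^2$. ∎

So a product gains in proportion to the squared velocity of its variables, even when $\sigma=0$. This already overcomes the obstruction in Theorem 4.2.

**Theorem 5.1.** *Replace Step 2 of Algorithm A by a quarter step with constant $h$. Let $\sigma_k\ge\sigma_{\min}>0$ and $\theta=\min\{\theta_0,\sigma_{\min}\}/8$. There is $\gamma=\gamma(\theta)>0$ such that all iterates lie in $\mathcal F_1(\theta)$ whenever*
$$h\le\gamma\,n^{-3/5}\min\{L,n^{3/4}\}^{-1/5}.$$
*The largest such $h$ gives an $\epsilon$-solution in $O(n^{3/5}L\min\{L,n^{3/4}\}^{1/5})$ iterations.*

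**Proof:** By (8), $a^+=hu^+=a-d+O(t^3)$. Hence $\frac54(a-d)^2\le\frac{15}8(a^+)^2+O(t^6)$. Put $Z=\ell+\frac{15}8a^2$. Equation (10) still holds, so on a descent interval (14) gives
$$Z_i^+-Z_i\ge h^2(0.9\,\sigma_k\mu/w_i-2)-O(t^6)\ge h^2-O(h^6n^3).$$
If $L\le n^{3/4}$, the errors sum to $O(Lh^5n^3)=O(\gamma^5)$. Otherwise $h^4n^3\le\gamma^4$, and the right side is nonnegative. Since $Z_i-\ell_i=O(t^2)$, there is no descent interval when $\gamma$ is small. ∎

To reach $\sqrt n$, the gains $a^2$ must pay for the losses $d^2$ with a negligible remainder. A large acceleration $v_i$ should produce a large velocity $u_i$ some steps later. For one particular step length, higher-order terms might cancel this effect. We will show that they cannot cancel it on average over a random length.

**Algorithm B.**
Data: $A,b,c$ and $z^0$. Parameters: $\sigma\in[0,1]$, an integer $M\ge2$, and $\bar t>0$.

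**for** $k=0,1,2,\dots$

- Step 0: If $z^k$ is an $\epsilon$-solution, stop.
- Step 1: Solve (1) and (2), and compute $\omega_k$ from (5).
- Step 2: With probability $1/M$, and always when $k=0$, draw $t_k$ uniformly from $[0,\bar t\,]$. Otherwise set $t_k=t_{k-1}$. All coins and draws are independent.
- Step 3: Set $h_k=t_k/\omega_k$ and $z^{k+1}=z^k-h_k\dot z+h_k^2\ddot z$.

From now on $\theta=\min\{10^{-6},\theta_0/10\}$. Let $T_t$ denote the quarter step of length $t$.

**Lemma 5.2.** *Let $z\in\mathcal F_1(\theta)$, let $M\bar t$ be small, and fix $i$. For $t\in[0,\bar t\,]$, let $\phi(t)$ be the value of $tu_i/\omega$ at $T_t^Mz$. Then $\phi(t)=O(\bar t)$. For every integer $R\ge2$,*
$$\frac1{\bar t}\int_0^{\bar t}\phi(t)^2\,dt\ \ge\ \frac{M^2\bar t^{\,4}}{C_*R^{10}}\Big(\frac{v_i(z)}{\omega(z)^2}\Big)^2-O(\bar t^{\,2}4^{-R}),$$
*where $C_*$ is an absolute constant.*

**Proof:** Let $t$ be complex with $|t|<3\bar t$. By Lemma 3.1, applying $T_t$ at a point of $\mathcal P(z)$ changes each coordinate by $O(\bar t)$ relative to its value at $z$. Since $M\bar t$ is small, $T_t^jz$ lies in $\mathcal P(z)$ for all $j\le M$ and is holomorphic in $t$. Thus $\phi=O(\bar t)$, and
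$$F(\xi)=\xi\,u_i(T_{\bar t\xi}^Mz)/\omega(z)$$
is holomorphic and $O(1)$ for $|\xi|\le2$. On $[0,1]$ we have $|\phi(\bar t\xi)|\ge\frac23\bar t\,|F(\xi)|$.

Since $T_0$ is the identity, the derivative of $T_t^Mz$ at $t=0$ is $M\mathcal Dz/\omega$. Lemma 3.2 now gives
$$F''(0)=-2M\bar t\,v_i(z)/\omega(z)^2.$$
Let $q$ be the Taylor polynomial of $F$ of degree $R$. Then $q''(0)=F''(0)$, and $|F-q|=O(2^{-R})$ on $[0,1]$.

The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has second derivative $\pm\frac12\sqrt{2j+1}\,(j-1)j(j+1)(j+2)$ at $0$. Expanding $q$ in this basis and using the Cauchy–Schwarz inequality gives
$$q''(0)^2\le CR^{10}\int_0^1q^2\le2CR^{10}\Big(\int_0^1F^2+O(4^{-R})\Big),$$
with $C$ absolute. The lemma follows. ∎

The next lemma is the usual exponential moment bound, with a delay.

**Lemma 5.3.** *Let $(\mathcal G_k)$ be a filtration, and let $X_k\in[0,B]$ be $\mathcal G_{k+M+1}$-measurable. For a fixed finite interval $I$, with probability at least $1-(M+1)\exp(-R)$,*
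$$\sum_{k\in I}\mathbf E(X_k\mid\mathcal G_k)\le2\sum_{k\in I}X_k+2(M+1)BR.$$

**Proof:** On $[0,1]$ we have $\exp(-y)\le1-y/2$. Hence $\exp\big((\frac12\mathbf E(X_k\mid\mathcal G_k)-X_k)/B\big)$ has conditional mean at most $1$ given $\mathcal G_k$. The product of these variables over one residue class modulo $M+1$ therefore has mean at most $1$. Apply Markov's inequality to each class and add the results. ∎

Call an iterate *regular* if it lies in $\mathcal F_1(\theta)$ and satisfies $\mu\ge\nu\mu_0/2$. The last lemma controls the duality measure and the speed.

**Lemma 5.4.** *A quarter step of small length from a regular point satisfies*
$$\Big|\frac{\mu^+}{(1-h)\mu}-1\Big|\le\frac{2t^2}n,\qquad \mu^+\le\Big(1-\frac h2\Big)\mu.\tag{15}$$
*If $\sigma\ge0.3$, then also $\mu^+\ge(1-h)\mu$. Any sequence of consecutive such steps satisfies*
$$\sum t_k\le\sqrt n\,\Big(2\sum h_k+6\Big).\tag{16}$$

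**Proof:** Put $P=\dot x^T\dot s=\mu(n-\omega^2)/2$ and $Q=\dot x^T\ddot s+\dot s^T\ddot x=O(\mu\omega^3)$. Since $\ddot x^T\ddot s=0$, we have $n\mu^+=(1-h+\sigma h^2)n\mu-h^2P-h^3Q$. Equivalently,
$$\frac{\mu^+}{(1-h)\mu}-1=\frac{h^2}{1-h}\Big(\sigma-\frac12+\frac{\omega^2}{2n}\big(1+O(t)\big)\Big).$$
With $\omega^2\ge n/2$, this proves the first part of (15) and the claim for $\sigma\ge0.3$.

We next show that, for lengths at most some $t_*=t_*(\theta)$,
$$\sum h_k\omega_k^2\le n\Big(2\sum h_k+24\Big).\tag{17}$$
This is trivial for a feasible start. Otherwise let $\hat x=x^0-x^*\ge0$ and $\hat s=s^0-s^*\ge0$. The vectors $x-x^*-\nu\hat x\in\ker A$ and $s-s^*-\nu\hat s\in\operatorname{range}A^T$ are orthogonal, so
$$\Psi:=\frac{(x-x^*)^T(s-s^*)}{\nu}=\hat s^T(x-x^*)+\hat x^T(s-s^*)-\nu\hat x^T\hat s.$$
Since $x^*s^*=0$, the first expression gives $\Psi\le n\mu/\nu$ and the second gives $\Psi\ge-2n\mu_0$. Thus $\psi=\nu\Psi/(n\mu)$ lies in $[-5,1]$ at regular points and at their successors.

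The same orthogonality, applied to the increments, gives
$$h\nu(\Psi^+-\Psi)=-(x^+-x)^T(s^+-s)=-h^2P+h^3Q.$$
Consequently,
$$\psi^+\frac{\mu^+}{(1-h)\mu}=\psi+\frac h2\Big(\frac{\omega^2}n\big(1+O(t)\big)-1\Big).$$
The left side differs from $\psi^+$ by at most $10t^2/n\le10t\,h\omega^2/n$. Hence $\psi^+-\psi\ge h\omega^2/(4n)-h/2$. Summing proves (17), and the Cauchy–Schwarz inequality gives (16).

Finally, apply (17) to a single trial step of length $t_*$. It shows that $\omega\le26n/t_*$ at every regular point. For small $t$ we get $2t^2/n=2ht\omega/n\le h/2$, which yields the second part of (15). ∎

We can now state the main result.

**Theorem 5.2.** *Under Assumptions 1 and 2 there are constants $C_0,C_1,\gamma>0$, depending only on $\theta_0$, with the following property. Put $R=\lceil C_0\ln(nL)\rceil$, $M=C_1R^{10}$, and*
$$\bar t=\frac\gamma M\quad\text{if }\sigma\ge0.3,\qquad\quad \bar t=\frac\gamma M\min\Big\{1,\frac{\sqrt n}L\Big\}\quad\text{if }0\le\sigma<0.3.$$
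*With probability at least $1-(nL)^{-2}$, all iterates of Algorithm B are regular, $\mu_k$ decreases monotonically, and an $\epsilon$-solution is reached within*
$$O\big(\sqrt nL\log^{10}(nL)\big)\qquad\text{or}\qquad O\big((\sqrt nL+L^2)\log^{10}(nL)\big)$$
*iterations, respectively.*

**Proof:** Fix an integer $C_1\ge224C_*$. Then take $\gamma$ small, and finally take $C_0$ large. Let
$$K=\big\lceil(100\sqrt nL+R)/\bar t\,\big\rceil.$$
Since $K=O(nL^2R^{11})$, the choice of $C_0$ ensures that
$$(n+1)K^2(M+1)\exp(-R)\le(nL)^{-2},\qquad K4^{-R}\le0.1.$$

Let $k^*$ be the first $k$ at which $z^k$ is not regular, or $z^k$ is an $\epsilon$-solution, or $k=K$. The sequence $(t_k)$ does not depend on the iterates, and we continue it indefinitely. Let $\mathcal G_k$ be generated by the coins and draws before iteration $k$.

*Two families of random variables.* Let $E_k$ be the event that a draw occurs at iteration $k$ and none occurs at $k+1,\dots,k+M$. It has conditional probability at least $1/(4M)$ given $\mathcal G_k$.

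Fix $i$. If $k<k^*$ and $E_k$ holds, put $X_k=\phi(t_k)^2$, where $\phi$ is given by Lemma 5.2 at $z^k$. Otherwise put $X_k=0$. Then $X_k=O(\bar t^{\,2})$, and $X_k\le(a_i^{k+M})^2$ whenever $k+M<k^*$. Since $|d_i^k|\le\bar t^{\,2}|v_i^k|/\omega_k^2$, Lemma 5.2 gives
$$\mathbf E(X_k\mid\mathcal G_k)\ge56(d_i^k)^2-4^{-R}\qquad(k<k^*).$$

The second family is $t_{k+M}$. A draw occurs among $k,\dots,k+M$ with probability above $1/2$, so $\mathbf E(t_{k+M}\mid\mathcal G_k)\ge\bar t/4$.

Apply Lemma 5.3 to these $n+1$ sequences and to all intervals in $[0,K)$. Shifting a sum by $M$ indices costs $O(M\bar t^{\,2})$ for the first family and at most $M\bar t$ for the second. Note that $MR\bar t^{\,2}\le\gamma^2$ and $M\bar t\le\gamma$. So, with probability at least $1-(nL)^{-2}$, every $i$ and every interval $I\subseteq[0,k^*)$ satisfy
$$\sum_{k\in I}\Big(\tfrac12(a_i^k)^2-14(d_i^k)^2\Big)\ge-0.1,\qquad\quad \bar t\,|I|\le8\sum_{k\in I}t_k+R.\tag{18}$$
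We assume (18) in the rest of the proof.

*The number of iterations.* The point $z^{k^*-1}$ is not an $\epsilon$-solution, so (15) gives $\sum_{k<k^*}h_k\le2L+1$. By (16),
$$\sum_{k<k^*}t_k\le12\sqrt nL.\tag{19}$$
Then (18) gives $\bar tk^*\le96\sqrt nL+R$, so $k^*<K$. It remains to show that $z^{k^*}$ is regular.

*The residuals.* If $\sigma\ge0.3$, then $\mu_k/\nu_k$ is nondecreasing by Lemma 5.4. If $\sigma<0.3$, then (19) and the choice of $\bar t$ give
$$\sum_{k<k^*}t_k^2/n\le12\gamma,\tag{20}$$
and (15) yields $\mu_{k^*}/\nu_{k^*}\ge(1-24\gamma)\mu_0\ge\mu_0/2$.

*Centrality.* Suppose that $z^{k^*}\notin\mathcal F_1(\theta)$, and let $I$ be a descent interval. By (14), (15) and (18),
$$-\frac12\ge-0.1+\sum_{k\in I}\Big[h_k^2\Big(\frac{0.45\,\sigma}\theta-\frac13\Big)-\frac{2t_k^2}n\Big].\tag{21}$$
If $\sigma<0.3$, then $h_k^2\le2t_k^2/n$ and (20) show that the sum is at least $-36\gamma$. This contradicts (21).

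If $\sigma\ge0.3$, the coefficient of $h_k^2$ exceeds $10^5$. Put $H=\sum_{k\in I}h_k$. By (16) and (18),
$$\bar t\,|I|\le50\sqrt n\,(H+R).$$
If $H\le R$, then $\sum_I2t_k^2/n\le200\bar tR\le200\gamma$. If $H>R$, then
$$\bar t^{\,2}|I|^2\le10^4nH^2\le10^4n|I|\sum_Ih_k^2,$$
so $\sum_I2t_k^2/n\le2\cdot10^4\sum_Ih_k^2$. Both cases contradict (21).

Hence $z^{k^*}$ is a regular $\epsilon$-solution. Since $R=O(\sqrt nL)$, we have $K=O(\sqrt nL/\bar t)$, which is the stated bound. ∎

## 6 Implementation details

An iteration of either algorithm needs one factorization of $A\,\mathrm{diag}(x/s)A^T$ and two solves. By (5), the speed costs one further inner product.

By (7) and (10), the steps in Theorem 4.1 pass the acceptance tests of both algorithms in [13], for any fixed $\rho<1$ and $\theta\le\theta_0/4$, once $\gamma$ is small enough. The steps in Theorem 4.2 pass the tests of the second algorithm, up to and including the step that leaves $\mathcal F_1(\theta)$.

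In the exceptional event of Theorem 5.2, Algorithm B may lose positivity or exceed $K$ iterations. Both are detectable, and the algorithm can then be restarted. Our constants and the power of the logarithm are not meant for practical use, and we have made no numerical tests.

## 7 Conclusions

Without a centrality test, the original ellipse remains centered for constant angles up to order $n^{-2/3}$, and in general no further. A quarter of a small ellipse, built from the same two derivatives, tolerates constant steps of order $n^{-3/5}$. With a randomly refreshed size it attains the $\sqrt nL$ bound up to logarithmic factors, also from the infeasible starts of Assumption 2.

Theorem 4.2 concerns constant angles and the loss of centrality. It is not a lower bound on the iteration count of the adaptive rule implemented in [13, 14]. We do not know whether the exponent $3/5$ is sharp, or whether the logarithms in Theorem 5.2 can be removed.

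## References

1. W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, *SIAM J. Optim.* 16 (2005), 400–417.
2. C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, *Appl. Numer. Math.* 59 (2009), 1110–1119.
3. A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky, The central path visits all the vertices of the Klee–Minty cube, *Optim. Methods Softw.* 21 (2006), 851–865.
4. E. Hairer, C. Lubich and G. Wanner, *Geometric Numerical Integration*, 2nd ed., Springer, 2006.
5. P.-F. Hung and Y. Ye, An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods, *SIAM J. Optim.* 6 (1996), 570–586.
6. G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody* 12 (1976), 747–756.
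7. C. Liu, H. Liu and W. Cong, An $O(\sqrt nL)$ iteration primal-dual second-order corrector algorithm for linear programming, *Optim. Lett.* 5 (2011), 729–743.
8. S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM J. Optim.* 2 (1992), 575–601.
9. S. Mizuno, Polynomiality of infeasible-interior-point algorithms for linear programming, *Math. Program.* 67 (1994), 109–119.
10. R. D. C. Monteiro, I. Adler and M. G. C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, *Math. Oper. Res.* 15 (1990), 191–214.
11. F. A. Potra, Primal-dual affine scaling interior point methods for linear complementarity problems, *SIAM J. Optim.* 19 (2008), 114–143.
12. M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM J. Optim.* 18 (2007), 1377–1397.
13. Y. Yang, Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming, *Numer. Algorithms* 79 (2018), 957–992; arXiv:1609.00694.
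14. Y. Yang, ArcLP: A Matlab implementation of an $O(\sqrt nL)$ arc-search infeasible interior-point algorithm for linear programming, arXiv:2607.29673.
15. Y. Yang and M. Yamashita, An $O(nL)$ infeasible-interior-point algorithm for linear programming, arXiv:1506.06365.
16. Y. Ye, M. J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, *Math. Oper. Res.* 19 (1994), 53–67.
17. Y. Zhang and D. Zhang, On polynomiality of the Mehrotra-type predictor-corrector interior-point algorithms, *Math. Program.* 68 (1995), 303–318.
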